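\documentclass[final,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Disk}{\mathbb D}

\begin{document}

\begin{frontmatter}

\title{The Least Stable Calendar:\\
Sharp Mean-Lag Criteria for Order-Preserving Implementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
What stability can be guaranteed when only the mean lag of an implementation
process is known? We study this question for order-preserving pipelines: finite
chains of gradual filters, partial releases with arbitrary times and fractions,
and first-in-first-out variable delays. They need not be periodic, and their
lags may be unbounded. Suppose that two replicator--mutator populations share
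one pipeline and one exploration rate \(\mu>0\). For every interaction with a
uniform equilibrium, we prove that linear stability under full release with
period \(2d\) implies linear stability under every pipeline of mean lag at most
\(d\). Under strict antagonism, the exact guaranteed gain boundary is
\(\mu^2\coth(\mu d)\). The extremal principle holds for every linear feedback
system with a common positive damping rate and a shared pipeline. Its proof
rests on the real zeros of the response as a function of the gain. For
antagonistic populations with separate pipelines and arbitrary positive
exploration rates, the worst-case boundary is asymptotically one half of the
continuous boundary as the total mean lag tends to zero. In that setting we also
give a mean-lag condition for global convergence of the nonlinear model. A
counterexample shows that order preservation cannot be dropped.
\end{abstract}

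\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A revised strategy usually passes through several steps before it takes effect.
It may wait in a queue, be activated in part at a release window, and then
spread gradually. The details of this process change over time, and often its
average lag is all that is recorded.

Omelchenko \cite{omelchenko} showed that this average does not determine
stability. In a two-population replicator--mutator model, he replaced one
continuous implementation filter by periodic partial releases with the same
mean lag. For short periods \(T\), the first gain boundary drops by a positive
multiple of \(T^2\). That comparison leaves open how far the boundary can drop,
and which process makes it drop the most. We ask what the mean lag
\emph{does} determine.

Our main finding is an \emph{extremal principle}. Consider
\begin{equation}
\dot w=-\mu w+\mathcal M\,Hw,\qquad \mu>0,
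\label{eq:intro}
\end{equation}
where \(\mathcal M\) is any square matrix and \(H\) is an order-preserving
pipeline applied to every coordinate. This is the linearization of the
competition model when the populations share their pipeline and exploration
rate. Theorem~\ref{thm:extremal} shows that, among all pipelines of mean lag at
most \(d\), full release with period \(2d\) is the least stable,
\emph{simultaneously for all \(\mathcal M\)}. Stability under the entire class
is therefore equivalent to
\begin{equation}
\Bigl|e^{-2\mu d}+\frac{1-e^{-2\mu d}}{\mu}\,g\Bigr|<1
\qquad\text{for every eigenvalue \(g\) of \(\mathcal M\).}
\label{eq:intro-disk}
\end{equation}

The closest earlier result concerns time-invariant kernels. Bernard, B\'elair
and Mackey \cite{bbm} conjectured that a discrete delay is the least stable
distribution with a given mean in a real scalar equation. Bernard and Crauste
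\cite{bc} proved this for kernels with exponential tails; the case without an
instantaneous term is due to Krisztin \cite{krisztin}. Related same-mean
comparisons appear in \cite{atay,kk}. These results do not cover release
calendars, whose kernels depend on time. Once calendars are admitted, the
discrete delay is no longer extremal.

For time-varying delays, classical sharp criteria such as the Myshkis--Yorke
\(3/2\) theorem constrain the largest delay \cite{yorke,sb}. Standard tests for
aperiodic sampling likewise use bounds on the sampling intervals \cite{hetel}.
Average delays enter order-of-magnitude guarantees in asynchronous optimization
\cite{cohen,koloskova}. There are also negative results: stability under a
periodic delay cannot in general be inferred from its average value \cite{mm},
and the mean age of information does not determine tracking cost
\cite{etcibasi}. We know of no earlier exact counterpart of
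\eqref{eq:intro-disk}.

The proof treats the response of \eqref{eq:intro} as a function of a scalar
gain. For a pipeline with finitely many updates it is a polynomial with real
negative zeros, so it equals the response of a sequence of plain holds. We then
bound the lengths of those holds in terms of the accumulated lag. The
real-rootedness argument belongs to the interlacing tradition of Heilmann and
Lieb \cite{hl}. Indeed, for an undamped first-in-first-out recursion in discrete
time, the response is the independence polynomial of a claw-free graph, which is
real-rooted by Chudnovsky and Seymour \cite{cs}. We treat partial releases as
averages of random full releases. The idea of exploiting real-rootedness of an
\emph{expected} polynomial is familiar from \cite{mss}.

Separate calendars for the two populations allow a second mechanism,
parametric resonance; see \cite{baelde} for resonance in a related learning
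model. Under strict antagonism we determine its exact cost for short lags. If
\(D\) is the total mean lag, then the worst-case boundary \(\Lambda_\ast\) and
the continuous boundary \(\Lambda_0\) satisfy
\begin{equation}
\Lambda_\ast\sim\frac{\mu_X+\mu_Y}{2D},\qquad
\Lambda_0\sim\frac{\mu_X+\mu_Y}{D}\qquad(D\to0).
\label{eq:intro-half}
\end{equation}
This part allows unequal exploration rates, two-sided calendars, and hard lags.

Section~\ref{sec:model} defines pipelines and reduces the model.
Sections~\ref{sec:shared} and~\ref{sec:separate} treat shared and separate
pipelines. Section~\ref{sec:example} gives an example, and
Section~\ref{sec:disc} discusses scope. The proofs are in the appendices.

\section{Model and spectral reduction}
\label{sec:model}

Let \(\Delta_m\) be the probability simplex, \(u=\mathbf 1/m\) its barycenter,
and \(P\) the orthogonal projection onto its tangent space. The intended
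portfolios \(p,q\in\Delta_m\) follow the revision equations of
\cite{omelchenko},
\begin{equation}
\begin{aligned}
\dot p&=\lambda_X\,p\odot\bigl[Ay-(p^\top Ay)\mathbf 1\bigr]+\mu_X(u-p),\\
\dot q&=\lambda_Y\,q\odot\bigl[Bx-(q^\top Bx)\mathbf 1\bigr]+\mu_Y(u-q).
\end{aligned}
\label{eq:model}
\end{equation}
All four rates are positive. The deployed portfolios \(x,y\), as seen by the
opponent, are obtained by passing \(p,q\) through stages of two kinds. Write
\(v\) for the input of a stage and \(o\) for its output.

A \emph{release stage} has a locally integrable rate \(\kappa(t)\ge0\), a
locally finite set of release times \(t_n>0\), and fractions
\(\varrho_n\in[0,1]\). It obeys \(o(0)=v(0)\) and
\begin{equation}
\dot o=\kappa(t)(v-o)\quad(t\ne t_n),\qquad
o(t_n)=(1-\varrho_n)\,o(t_n^-)+\varrho_n v(t_n).
\label{eq:release}
\end{equation}
A \emph{queue stage} has \(o(t)=v(\gamma(t))\), where \(\gamma\) is
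nondecreasing and \(0\le\gamma(t)\le t\). Examples are hard lags,
sample-and-hold rules, and variable delays that never return to older
information. A \emph{pipeline} \(H\) is a finite composition of stages.

A release stage also has a timestamp. Mark time \(0\), the points of a Poisson
process of intensity \(\kappa\), and each \(t_n\) with probability
\(\varrho_n\), all independently. If \(\gamma(t)\) is the last mark in
\([0,t]\), then \(o(t)=\E v(\gamma(t))\). Composing independent timestamps, with
stage \(1\) upstream, gives
\[
(Hv)(t)=\E v(\gamma(t)),\qquad \gamma=\gamma_1\circ\dots\circ\gamma_n .
\]
The dynamics are deterministic, and randomness serves only to represent them.
The lag, accumulated lag, and \emph{mean lag} are
\begin{equation}
\ell(t)=t-\E\gamma(t),\qquad L(t)=\int_0^t\ell(s)\,ds,\qquad
\lim_{t\to\infty}\frac{L(t)}{t}.
\label{eq:lag}
\end{equation}
Whenever we refer to a mean lag, this limit is assumed to exist and be finite.
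It equals \(1/\kappa\) for a constant filter. For release of a fraction
\(\varrho\) with period \(T\), it equals \(T/2+T(1-\varrho)/\varrho\), in
agreement with the calibration in \cite{omelchenko}. In particular,
\emph{full release with period \(2d\)} has mean lag \(d\).

Given pipelines \(H_X,H_Y\), we close \eqref{eq:model} by
\begin{equation}
x(t)=\E\bigl[p(\gamma_X(t));\,\gamma_X(t)>0\bigr]
+\Prob(\gamma_X(t)=0)\,x^0(t)
\label{eq:deployed}
\end{equation}
and the analogous formula for \(y\). The measurable functions
\(x^0,y^0\), with values in \(\Delta_m\), account for arbitrary histories and
initial stage contents. Picard iteration gives unique solutions. They remain in
the simplex, and \(p,q\) are interior for \(t>0\).

Throughout, assume that \(Au\) and \(Bu\) are multiples of \(\mathbf 1\), so
that the uniform state is an equilibrium. Let \(\mathcal A,\mathcal B\) be the
restrictions of \(PAP,PBP\) to the tangent space. The tangent system for
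\(w=(\alpha,\beta)=(p-u,q-u)\) is
\begin{equation}
\dot\alpha=-\mu_X\alpha+\frac{\lambda_X}{m}\mathcal A H_Y\beta,\qquad
\dot\beta=-\mu_Y\beta+\frac{\lambda_Y}{m}\mathcal B H_X\alpha .
\label{eq:tangent}
\end{equation}
The Cauchy matrix \(C(t,s)\) of such a linear system solves it for \(t\ge s\),
with \(C(s,s)=I\) and \(C(t,s)=0\) for \(t<s\). We call the system
\emph{linearly stable} if there is \(\sigma>0\) such that, for every
\(\varepsilon>0\) and some \(K_\varepsilon\),
\begin{equation}
\|C(t,s)\|\le K_\varepsilon\, e^{-\sigma(t-s)+\varepsilon t},
\qquad 0\le s\le t.
\label{eq:stable}
\end{equation}
The factor \(e^{\varepsilon t}\) is needed because a long-run average permits
rare episodes of slow implementation.

\begin{proposition}[Linearization]
\label{prop:linearization}
If both pipelines have mean lags and \eqref{eq:tangent} is linearly stable, then
the uniform equilibrium is locally exponentially stable. That is, there are
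\(K,\sigma'>0\) such that, if \(p(0),q(0),x^0(\cdot),y^0(\cdot)\) are within a
sufficiently small distance \(w_0\) of \(u\), then all four portfolios are within
\(Kw_0e^{-\sigma't}\) of \(u\).
\end{proposition}

For a \emph{shared} pipeline \(H_X=H_Y=H\) and \(\mu_X=\mu_Y=\mu\), system
\eqref{eq:tangent} is \eqref{eq:intro} with
\[
\mathcal M=\frac1m
\begin{pmatrix}0&\lambda_X\mathcal A\\ \lambda_Y\mathcal B&0\end{pmatrix}.
\]
Each eigenvalue \(g\) gives a scalar branch. Its \emph{response} \(Z(t;g)\) is
the solution of
\begin{equation}
\dot Z=-\mu Z+g\,HZ,\qquad Z(0)=1.
\label{eq:response}
\end{equation}
\emph{Strict antagonism} means \(\mathcal B=-\chi\mathcal A^\top\) with
\(\chi>0\). If \(s_1\ge s_2\ge\cdots\) are the singular values of
\(\mathcal A\), the modal gains of \cite{omelchenko} are
\(\Lambda_j=\chi\lambda_X\lambda_Ys_j^2/m^2\), and the eigenvalues of
\(\mathcal M\) are \(\pm i\sqrt{\Lambda_j}\).

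\section{Shared deployment: the least stable calendar}
\label{sec:shared}

Fix \(\mu>0\). A full release followed by a hold of length \(T\) multiplies the
response by
\begin{equation}
M_T(g)=e^{-\mu T}+g\,h(T)=1+(g-\mu)h(T),\qquad
h(T)=\frac{1-e^{-\mu T}}{\mu}.
\label{eq:hold}
\end{equation}
Thus the stability region of full release with period \(2d\) is
\[
\Disk_d=\{g\in\mathbb C:\ |M_{2d}(g)|<1\},
\]
the open disk whose diameter is the real interval
\((-\mu\coth\mu d,\ \mu)\). Put
\begin{equation}
c_d=\frac{h(2d)\,h'(2d)}{2d}>0.
\label{eq:cd}
\end{equation}

We first consider an \emph{elementary chain}. It consists of registers
\(x_1,\dots,x_n\), fed by the input \(x_0\), with output \(x_n\). All registers
start at \(x_0(0)\). They change only at finitely many updates
\[
x_j\leftarrow(1-\varrho)x_j+\varrho\,x_{j-1},\qquad 0\le\varrho\le1,
\]
and simultaneous updates occur in a prescribed order. Performing each update as
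a full copy with probability \(\varrho\), independently, defines its timestamp
and lag. Every pipeline is approximated on bounded time intervals by elementary
chains (Lemma~\ref{lem:approx}).

\begin{proposition}[Hold factorization]
\label{prop:factor}
For an elementary chain and \(t>0\), there are finitely many \(T_k>0\),
independent of \(g\), such that
\begin{equation}
Z(t;g)=\prod_k M_{T_k}(g),\qquad \sum_kT_k=t.
\label{eq:factor}
\end{equation}
For every \(d>0\), the sums \(S_j=\sum_kh(T_k)^j\) satisfy
\begin{equation}
S_1\ge t-\mu L(t),\qquad
S_2\le h(2d)\,S_1+2c_d\bigl[L(t)-td\bigr].
\label{eq:moments}
\end{equation}
\end{proposition}

The \(T_k\) are determined by the zeros of the response and generally differ
from the actual release intervals. The moment bounds give a finite-time
estimate with no prefactor and no dependence on the number of stages.

\begin{theorem}[Response bound]
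\label{thm:response}
Let \(\mu,d>0\) and \(g\in\overline{\Disk}_d\). For every pipeline and every
\(t\ge0\),
\begin{equation}
|Z(t;g)|\le
\exp\Bigl(c_d\,|g-\mu|^2\int_0^t\bigl[\ell(s)-d\bigr]\,ds\Bigr).
\label{eq:bound}
\end{equation}
Full release with period \(2d\) gives equality at its release times for every
\(g\in\partial\Disk_d\).
\end{theorem}

In particular, \(|Z(t;g)|\le1\) on the whole disk at any time \(t\) for which
the average lag over \([0,t]\) is at most \(d\).

\begin{theorem}[Periodic full release is least stable]
\label{thm:extremal}
Let \(\mu,d>0\), and let \(\mathcal M\) be any complex square matrix. For
\(\dot w=-\mu w+\mathcal MHw\), the following are equivalent:
\begin{enumerate}
\item[(i)] the system is linearly stable under full release with period \(2d\);
\item[(ii)] every eigenvalue of \(\mathcal M\) lies in \(\Disk_d\);
\item[(iii)] the system is linearly stable under every pipeline of mean lag at
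most \(d\).
\end{enumerate}
For model \eqref{eq:model} with \(\mu_X=\mu_Y=\mu\), these conditions give local
exponential stability under every shared pipeline of mean lag at most \(d\).
If an eigenvalue lies outside \(\overline{\Disk}_d\), the nonlinear equilibrium
is unstable under shared full release with period \(2d\). Under strict
antagonism, condition \emph{(ii)} reads
\begin{equation}
\Lambda_1<\mu^2\coth(\mu d).
\label{eq:coth}
\end{equation}
\end{theorem}

The scalar case is a statement about the classical equation
\[
\dot z(t)=-\mu z(t)-b\,z(t-\tau(t)),\qquad \mu>0 .
\]
It is linearly stable for all delays \(\tau\ge0\) with \(t-\tau(t)\)
nondecreasing and time average \(d\) exactly when
\(-\mu<b<\mu\coth(\mu d)\). As \(\mu\to0\), the upper bound on \(bd\) tends to
\(1\). The corresponding classical constants are \(\pi/2\) for a constant delay
and \(3/2\) when \(d\) bounds the largest delay.

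Monotonicity of the timestamp is essential. Without it, a brief return to an old
configuration can undo a long period of decay at little cost in mean lag.

\begin{proposition}[Failure without order preservation]
\label{prop:rollback}
Let \(|g|>\mu>0\), \(\operatorname{Re}g<\mu\), and \(d>0\). There is a periodic
delay \(\tau\ge0\), with time average less than \(d\), for which
\(\dot z=-\mu z+g\,z(t-\tau(t))\) has an exponentially growing solution.
\end{proposition}

This applies to every antagonistic mode with \(\Lambda_j>\mu^2\).

\section{Separate deployment: resonance and the factor two}
\label{sec:separate}

Now assume strict antagonism, and allow different pipelines with mean lags
\(d_X,d_Y\ge0\). Write
\[
D=d_X+d_Y,\qquad \bar\mu=\frac{\mu_X+\mu_Y}{2},\qquad
\delta=\frac{\mu_X-\mu_Y}{2},\qquad \mu_\pm=\bar\mu\pm|\delta|.
\]
Both the continuous model and the one-sided periodic model of
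\cite{omelchenko} belong to this class, with hard lags simply added to \(D\).
The pipelines act identically on all coordinates of a portfolio, so the
singular-mode reduction of that paper still applies. After rescaling, a mode of
gain \(\Lambda>0\) obeys
\begin{equation}
\dot a=-\mu_Xa+\sqrt\Lambda\,H_Yb,\qquad
\dot b=-\mu_Yb-\sqrt\Lambda\,H_Xa .
\label{eq:mode}
\end{equation}
Let \(\Lambda_\ast(d_X,d_Y)\) be the infimum of the gains for which some pair of
pipelines with these mean lags fails to make \eqref{eq:mode} linearly stable.
Let \(\Lambda_0(d_X,d_Y)\) be the gain boundary for constant filters with the
same means, where a zero mean denotes immediate implementation.

\begin{theorem}[Mean-lag guarantees for separate pipelines]
\label{thm:separate}
Assume strict antagonism and fix \(\mu_X,\mu_Y>0\).
\begin{enumerate}
\item[(a)] The tangent system is linearly stable if every nonzero modal gain
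satisfies
\begin{equation}
\bigl(\sqrt{\Lambda_j}+3\mu_+\bigr)^2D<
\max\Bigl\{\mu_-,\ \bar\mu\sqrt{(1-\delta^2/\Lambda_j)_+}\Bigr\}.
\label{eq:local}
\end{equation}
\item[(b)] Every solution of the nonlinear model, from arbitrary simplex-valued
initial data, converges exponentially to the uniform equilibrium if
\begin{equation}
\bigl(m\sqrt{\Lambda_1}+6\mu_+\bigr)^2D<2\mu_- .
\label{eq:global}
\end{equation}
\item[(c)] As \(D\downarrow0\), uniformly over its division into \(d_X\) and
\(d_Y\),
\begin{equation}
D\Lambda_\ast\to\bar\mu,\qquad D\Lambda_0\to2\bar\mu,\qquad
\Lambda_\ast/\Lambda_0\to\tfrac12 .
\label{eq:half}
\end{equation}
\end{enumerate}
\end{theorem}

Thus \eqref{eq:local} is asymptotically sharp. The calendars that attain the
limit implement immediately except for one short freeze in each half
oscillation. Each population freezes when its intended portfolio is moving
fastest, where a unit of lag has twice its average effect. A shared freeze
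cannot do this for both populations, since their oscillations are a quarter
period apart. For equal rates \(\mu\) and equal small mean lags \(d\), the
guaranteed gain is asymptotic to \(\mu/d\) with a shared pipeline and to
\(\mu/(2d)\) with separate pipelines.

\section{Three-strategy illustration}
\label{sec:example}

Take the benchmark interaction of \cite{omelchenko},
\[
A=\frac1{12}\begin{pmatrix}7&-5&-2\\-5&7&-2\\-2&-2&4\end{pmatrix},
\qquad B=-A,
\]
for which \(\Lambda_1=\lambda_X\lambda_Y/9\). Let both populations release with
period \(T\le2d\) and the mean-matched fraction \(\varrho=T/(d+T/2)\). The
monodromy matrix of the branch \(g=i\sqrt\Lambda\) has determinant
\(\Delta=(1-\varrho)e^{-\mu T}\) and trace
\(e^{-\mu T}+1-\varrho+i\varrho\sqrt\Lambda\,h(T)\). It has a multiplier
\(e^{i\theta}\) exactly when this trace is \(e^{i\theta}+\Delta e^{-i\theta}\).
Eliminating \(\theta\) gives the boundary
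\begin{equation}
\Lambda_{\rm per}(T)=
\frac{\mu^2(\mathfrak a+\mathfrak b)^2}
{\mathfrak a\mathfrak b\,(1+\mathfrak a\mathfrak b)^2},
\qquad \mathfrak a=\tanh\frac{\mu T}{2},\qquad \mathfrak b=\frac{T}{2d}.
\label{eq:periodic}
\end{equation}
A shared hard lag \(d\) has boundary \(\mu^2+\Omega^2\), where \(\Omega\) is the
least positive root of \(\Omega\tan(\Omega d)=\mu\).

\begin{table}[htbp]
\centering
\caption{Gain boundaries for shared pipelines with \(\mu=d=1\), rounded to three
decimals.}
\label{tab:example}
\small
\begin{tabular}{@{}lc@{}}
\toprule
Implementation on both sides & Boundary\\
\midrule
Constant filter & 4.000\\
Partial release, \(T=0.5\) & 3.552\\
Partial release, \(T=1\) & 2.643\\
Partial release, \(T=1.5\) & 1.848\\
Hard lag & 1.740\\
Full release, \(T=2\) & 1.313\\
\bottomrule
\end{tabular}
\end{table}

All rows of Table~\ref{tab:example} have the same mean lag, yet their boundaries
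range over a factor of three. The hard lag is not the worst case. By
Theorem~\ref{thm:extremal}, no shared pipeline of mean lag one loses stability
below the last entry, \(\coth1\).

\section{Discussion}
\label{sec:disc}

The mean lag does not locate the stability boundary of a particular process.
With a shared order-preserving pipeline and a common exploration rate, it does
locate the lowest possible boundary. A single periodic calculation then
certifies every admissible calendar. With separate pipelines, strict antagonism,
and short mean lags, a continuous model can overstate the admissible gain by an
asymptotic factor of two, and by no more.

\subsection{Scope and open questions}

Theorem~\ref{thm:extremal} requires both a shared pipeline and equal exploration
rates. The one-sided calendar of \cite{omelchenko} falls under
Theorem~\ref{thm:separate}, whose sharpness is asymptotic. We do not determine
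\(\Lambda_\ast\) at fixed positive mean lags, and we do not claim that the global
condition \eqref{eq:global} is sharp. Pipelines are prescribed in advance and
treat all strategies of a population alike. The constants in
\eqref{eq:stable}, and hence the size of the local basin, may depend on the
pipeline.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\thetheorem}{\thesection.\arabic{theorem}}

\section{Hold factorization and response bound}
\label{app:factor}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Let \(x_0=Z\). Over a time \(T\) without updates,
\begin{equation}
x_0\leftarrow e^{-\mu T}x_0+h(T)\,g\,x_n .
\label{eq:flow}
\end{equation}
Hence every \(x_j\) is a polynomial in \(g\) with nonnegative coefficients.
Moreover, \(Z(t;0)=e^{-\mu t}\) and \(Z(t;\mu)=1\).

\emph{Step 1: real zeros.}
Fix \(g\) with \(\varphi=\arg g\in(0,\pi)\). We claim that all \(x_j\) are
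nonzero and admit arguments satisfying
\begin{equation}
\varphi_n\le\varphi_{n-1}\le\dots\le\varphi_0\le\varphi_n+\varphi .
\label{eq:sector}
\end{equation}
This holds initially. If two nonzero numbers have arguments differing by less
than \(\pi\), every nontrivial nonnegative combination of them is nonzero and
has an intermediate argument. An update therefore moves \(\varphi_j\) within
\([\varphi_j,\varphi_{j-1}]\), and \eqref{eq:flow} moves \(\varphi_0\) within
\([\varphi_0,\varphi_n+\varphi]\). Both preserve \eqref{eq:sector}. In
particular,
\begin{equation}
Z\ne0,\qquad \operatorname{Im}(x_n/Z)\le0\qquad(\operatorname{Im}g>0).
\label{eq:pick}
\end{equation}
All zeros \(g_k\) of \(Z(t;\cdot)\) are thus real, and hence negative. Since
\(1/(\mu-g_k)\in(0,1/\mu)\), we may define \(T_k>0\) by
\(h(T_k)=1/(\mu-g_k)\), counting multiplicities. The value at \(g=\mu\) gives
the product in \eqref{eq:factor}, and the value at \(g=0\) gives
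\(\sum_kT_k=t\).

\emph{Step 2: full copies.}
Suppose that every fraction is \(0\) or \(1\), so that \(\gamma\) is
deterministic. We show that
\begin{equation}
\sum_kT_k^2\le2L(t).
\label{eq:squares}
\end{equation}
On an open interval between update times, \(Z(t;\cdot)\) has constant degree,
and its coefficients are affine in \(e^{-\mu t}\). Its zeros are algebraic
functions of \(e^{-\mu t}\). Outside finitely many times, they are
differentiable and have locally constant multiplicities.

At such a time, take the logarithmic derivative of \eqref{eq:factor}. Using
\(\dot Z=-\mu Z+gx_n\), \(\partial_TM_T=-\mu M_T+g\), and
\(\sum_k\dot T_k=1\), we obtain the identity of rational functions
\begin{equation}
\frac{x_n(g)}{Z(t;g)}=\sum_k\frac{\dot T_k}{M_{T_k}(g)} .
\label{eq:partial}
\end{equation}
The residue at \(g_k\) is a positive multiple of \(\dot T_k\). By
\eqref{eq:pick} it is nonnegative, so the \(\dot T_k\) are probability weights.
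At \(g=0\) we have \(x_n=e^{-\mu\gamma(t)}\), and \eqref{eq:partial} becomes
\[
e^{\mu\ell(t)}=\sum_k\dot T_k\,e^{\mu T_k}.
\]
Jensen's inequality gives \(\sum_k\dot T_kT_k\le\ell(t)\).

The function \(\sum_kT_k^2\) is continuous, including at update times, and
vanishes at \(t=0\). Indeed, for fixed large \(N\), the numbers \(-h(T_k)\),
padded with zeros, are the roots of the monic polynomial
\(\zeta^NZ(t;\mu+1/\zeta)\), whose coefficients are continuous in \(t\).
Integration proves \eqref{eq:squares}.

Since \(h(T)\ge T-\mu T^2/2\), the first inequality in \eqref{eq:moments}
follows. For the second, \(h\) is increasing and concave with \(h(0)=0\). The
two difference quotients
\[
\frac{h(T)}{T},\qquad \frac{h(T)-h(2d)}{T-2d}
\]
are therefore positive and nonincreasing. Their product equals \(c_d\) at
\(T=2d\), so it is at least \(c_d\) before that point and at most \(c_d\) after
it. In either case,
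\[
h(T)^2-h(2d)\,h(T)\le c_d\,T(T-2d).
\]
Summing over \(k\) and using \eqref{eq:squares} proves \eqref{eq:moments} for
full copies.

\emph{Step 3: partial updates.}
Replace each fraction \(\varrho\) by an independent Bernoulli variable of mean
\(\varrho\), and mark quantities of the resulting random chain with a star. The
response and the accumulated lag are affine in each fraction separately. Hence
\(Z=\E Z^\ast\) and \(L=\E L^\ast\). Step 1 applies to the original chain and to
every realization, and
\[
Z(t;\mu+\zeta)=1+S_1\zeta+\tfrac12(S_1^2-S_2)\zeta^2+O(\zeta^3).
\]
Comparison of coefficients gives
\[
S_1=\E S_1^\ast,\qquad
S_2=\E S_2^\ast-\operatorname{Var}S_1^\ast\le\E S_2^\ast .
\]
Taking expectations in the inequalities of Step 2 proves \eqref{eq:moments}.
\end{proof}

\begin{lemma}[Approximation]
\label{lem:approx}
Fix a pipeline, \(\mu>0\), \(g\in\mathbb C\), and \(t_\ast>0\). On
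\([0,t_\ast]\), the pair \((Z,L)\) is a uniform limit of the corresponding pairs
for elementary chains.
\end{lemma}

\begin{proof}
Suppose that timestamps \(\gamma^{(N)}\) converge to \(\gamma\) for almost every
time and outcome. Then \(L^{(N)}\to L\) uniformly. The integral form of
\eqref{eq:response} and Gronwall's inequality give
\[
\sup_{[0,t_\ast]}|Z^{(N)}-Z|\le|g|e^{|g|t_\ast}
\int_0^{t_\ast}\E\bigl|Z(\gamma^{(N)}(t))-Z(\gamma(t))\bigr|\,dt\to0 .
\]
We may therefore make finitely many successive approximations of this kind.

First take a release stage \(j\), keeping the other stages fixed. Choose finite
grids with mesh tending to zero that contain \(0\), \(t_\ast\), and its scheduled
release times in \([0,t_\ast]\). Move each Poisson mark up to the next grid
point. Distinct grid points are marked independently, so the new stage has
\(\kappa=0\) and finitely many releases. For fixed \(t\), put
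\(s=\gamma_{j+1}\circ\dots\circ\gamma_n(t)\). By independence, almost surely no
Poisson mark equals \(s\) or is a discontinuity of the monotone map
\(\gamma_1\circ\dots\circ\gamma_{j-1}\). If \(\gamma_j(s)\) is zero or a
scheduled time, it is unchanged. Otherwise it is a Poisson mark, and the new
timestamps converge to it. In both cases the full timestamps converge. Do this
for each release stage in turn.

Next append a stage that releases fully on a fine grid. As the mesh tends to
zero, the timestamps converge at every continuity point of \(\gamma\).

It remains to realize the resulting pipeline exactly. Each release stage is one
register. Merge consecutive queues. Each queue is then read only at the finitely
many release times \(t_1<\dots<t_N\) of the next stage. Replace it by \(N+1\)
registers. At time \(\gamma_j(t_k)\), copy its input successively through
registers \(1,\dots,N+1-k\). At time \(t_k\), copy that value onward through
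registers \(N+2-k,\dots,N+1\). Since \(\gamma_j(t_k)\) is nondecreasing in \(k\),
no waiting value is overwritten. At equal times, process upstream stages first;
within a queue, perform loadings before deliveries, each in order of \(k\). This
elementary chain has the same input--output map.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
By Lemma~\ref{lem:approx}, it suffices to treat an elementary chain. Put
\(\zeta=g-\mu\). The inequality
\(|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)\) and
Proposition~\ref{prop:factor} give
\[
\begin{aligned}
\log|Z(t;g)|&\le S_1\operatorname{Re}\zeta+\tfrac12S_2|\zeta|^2\\
&\le S_1\bigl[\operatorname{Re}\zeta+\tfrac12h(2d)|\zeta|^2\bigr]
+c_d|\zeta|^2\bigl[L(t)-td\bigr].
\end{aligned}
\]
The first bracket equals \((|M_{2d}(g)|^2-1)/(2h(2d))\le0\). This proves
\eqref{eq:bound}. For periodic full release at \(t=2nd\), we have \(L(t)=td\)
and \(Z=M_{2d}(g)^n\), which gives the equality statement.
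\end{proof}

Responses at positive gains will serve as weights in the remaining proofs.

\begin{lemma}[Positive responses]
\label{lem:positive}
For every pipeline and \(0<g<\mu\), the response is nonincreasing and
\[
Z\le HZ\le\frac{\mu}{g}Z,\qquad
e^{-(\mu-g)t}\le Z(t)\le e^{-(\mu-g)[t-\mu L(t)]}.
\]
\end{lemma}

\begin{proof}
In an elementary chain, updates and \eqref{eq:flow} preserve
\(0<x_0\le x_1\le\dots\le x_n\le(\mu/g)x_0\). Thus \(Z\) is nonincreasing.
Proposition~\ref{prop:factor} gives \(Z\le e^{-(\mu-g)S_1}\), and hence the upper
exponential bound. Both facts pass to all pipelines by Lemma~\ref{lem:approx}.

Monotonicity gives \(HZ\ge Z\), so \(\dot Z\ge-(\mu-g)Z\), which yields the lower
exponential bound. Finally, \(\dot Z\le0\) gives \(gHZ\le\mu Z\) almost
everywhere. This holds at every time because \(HZ\) is nonincreasing, \(Z\) is
continuous, and \(HZ(0)=Z(0)\).
\end{proof}

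\section{Stability under shared deployment: proof details}
\label{app:shared}

We use two elementary facts. First, restarting every stage at time \(s\) gives a
pipeline on \([s,\infty)\) with timestamp \(\gamma^s=\max\{\gamma,s\}\) and lag
at most \(\ell\). Second,
\begin{equation}
\int_s^t\Prob(\gamma(r)\le s)\,dr\le\sqrt{2L(t)} .
\label{eq:stale}
\end{equation}
Indeed, \(\{r\in[s,t]:\gamma(r)\le s\}\) is an interval starting at \(s\). Its
length \(U\) satisfies \(U^2/2\le\int_s^t(r-\gamma(r))\,dr\), and
\((\E U)^2\le\E U^2\).

Below, \(o(t)\) denotes a quantity bounded by \(\varepsilon t+K_\varepsilon\)
for every \(\varepsilon>0\), uniformly in \(0\le s\le t\). If the mean lag is at
most \(d\), then
\begin{equation}
\int_s^t\ell(r)\,dr\le(t-s)d+o(t),\qquad \sqrt{L(t)}=o(t).
\label{eq:window}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
Condition (iii) contains (i). Under periodic full release,
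\(C(2nd,0)=M_{2d}(\mathcal M)^n\), so (i) implies (ii).

Assume (ii). Choose \(d'>d\) and a circle \(\Gamma\subset\Disk_{d'}\) enclosing
the spectrum of \(\mathcal M\). On \(\Gamma\), the quantity \(|g-\mu|\) is
bounded above and away from zero. We express the scalar Cauchy function
\(C(t,s;g)\) as a difference of two responses.

Let \(Z_s\) be the response of the pipeline restarted at \(s\). Let
\(\widetilde Z_s\) be the response, started at \(s-1\), for the timestamp
\[
\widetilde\gamma(t)=
\begin{cases}
\gamma(t),&t\ge s\text{ and }\gamma(t)\ge s,\\
s-1,&\text{otherwise}.
\end{cases}
\]
This is again a pipeline. To see this, extend every stage to \([-1,\infty)\) by
holding on \([-1,0)\) and refreshing fully at \(0\). Restart at \(s-1\), and put
in front a queue that holds on \([s-1,s)\) and is the identity afterward. By
\eqref{eq:stale}, its accumulated lag up to \(t\ge s\) is at most
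\[
\tfrac12+\int_s^t\ell(r)\,dr+\sqrt{2L(t)} .
\]

For \(t\ge s\), both responses solve
\[
\dot z(t)=-\mu z(t)+g\,\E\bigl[z(\gamma(t));\,\gamma(t)\ge s\bigr]
+g\,\Prob(\gamma(t)<s).
\]
Their values at \(s\) are \(1\) and \(M_1(g)\). Consequently,
\[
C(t,s;g)=\frac{\widetilde Z_s(t;g)-Z_s(t;g)}{(g-\mu)\,h(1)} .
\]
Theorem~\ref{thm:response}, applied with \(d'\), and \eqref{eq:window} bound
both responses by
\[
\exp\bigl(c_{d'}|g-\mu|^2\,[-(d'-d)(t-s)+o(t)]\bigr).
\]
Thus \(C(t,s;g)\) satisfies \eqref{eq:stable} uniformly on \(\Gamma\). Its Picard
series is entire in \(g\), and substitution of \(\mathcal M\) gives the Cauchy
matrix. Hence
\[
C(t,s)=\frac1{2\pi i}\oint_\Gamma C(t,s;g)\,(gI-\mathcal M)^{-1}\,dg .
\]
This proves (iii), with no assumption of diagonalizability.

Nonlinear stability follows from Proposition~\ref{prop:linearization}, proved
next. Under periodic full release, the period map of \((p,q)\) is smooth and has
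derivative \(M_{2d}(\mathcal M)\) at the equilibrium. A multiplier outside the
unit circle therefore gives nonlinear instability. Finally,
\(|M_{2d}(\pm i\sqrt\Lambda)|^2=e^{-4\mu d}+\Lambda h(2d)^2\), which yields
\eqref{eq:coth}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linearization}]
Here the pipelines may differ, and \(K\) denotes a changing constant. Decrease
\(\sigma\) in \eqref{eq:stable} until \(4\sigma\max\{d_X,d_Y\}<1\).
Lemma~\ref{lem:positive}, with \((\mu,g)=(2\sigma,\sigma)\), gives for either
pipeline
\begin{equation}
\E e^{-\sigma\gamma(t)}\le HZ(t)\le2Z(t)\le Ke^{-\sigma t/2}.
\label{eq:forget}
\end{equation}
Hence \(\Prob(\gamma(t)=0)\le Ke^{-\sigma t/2}\). Jensen's inequality also gives
\(\E e^{-\sigma\gamma(t)/4}\le Ke^{-\sigma t/8}\).

Put \(\xi=x-u\), \(\eta=y-u\), and
\[
W(t)=\max\Bigl\{w_0,\ \max_{s\le t}e^{\sigma s/4}|w(s)|\Bigr\}.
\]
By \eqref{eq:deployed}, \(|\xi(t)|+|\eta(t)|\le KW(t)e^{-\sigma t/8}\). The exact
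equation for \(\alpha\) is
\[
\dot\alpha=-\mu_X\alpha+\frac{\lambda_X}{m}\mathcal A\eta
+\lambda_X\bigl[\alpha\odot\mathcal A\eta-(\alpha^\top\mathcal A\eta)\,p\bigr],
\]
where \(\eta=H_Y\beta+\Prob(\gamma_Y(t)=0)\,[y^0(t)-q(0)]\). The equation for
\(\beta\) is analogous. Thus \(w\) solves \eqref{eq:tangent} with a forcing term
satisfying
\[
|f(t)|\le K\bigl[w_0+W(t)^2\bigr]e^{-3\sigma t/8}.
\]
Insert this in \(w(t)=C(t,0)w(0)+\int_0^tC(t,s)f(s)\,ds\), and use
\eqref{eq:stable} with \(\varepsilon=\sigma/8\). The result is
\(W(t)\le K[w_0+W(t)^2]\). For sufficiently small \(w_0\), continuity gives
\(W(t)\le2Kw_0\) for all \(t\). The claim follows with \(\sigma'=\sigma/8\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rollback}]
Since \(M_T(g)\to g/\mu\) as \(T\to\infty\), choose \(T\) with \(|M_T(g)|>1\).
Put \(\theta=d/2\), and choose \(n\) with \(|M_T(g)|^n|g|h(\theta)>1\). One
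period consists of \(n\) holds of length \(T\), then zero delay for a time \(U\),
and finally a time \(\theta\) during which the delayed argument returns to the
end of the last hold. Its multiplier and mean delay are
\[
M_T(g)^n\bigl[e^{-\mu\theta+(g-\mu)U}+g\,h(\theta)\bigr],\qquad
\frac{nT^2/2+\theta U+\theta^2/2}{nT+U+\theta}.
\]
For large \(U\), the first has modulus greater than one and the second is less
than \(d\).
\end{proof}

\section{Separate deployment: proof details}
\label{app:separate}

We use a running-maximum argument of Razumikhin--Halanay type. A fixed
exponential weight would not accommodate unbounded lags, so we construct the
weight from Lemma~\ref{lem:positive}. The index \(i\) ranges over \(X,Y\).

\begin{lemma}[Averaged comparison]
\label{lem:comparison}
Let \(0<\nu\le\mu_+\), \(\omega>0\), \(N\ge1\), and \(s\ge0\). Suppose that the
vector functions \(a,b\) and the scalar function \(r\ge0\) are locally absolutely
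continuous on \([s,\infty)\), with \(|a|,|b|\le Nr\). Suppose that, almost
everywhere,
\[
\begin{gathered}
|\dot a|\le\mu_+|a|+\omega|\hat b|,\qquad
|\dot b|\le\mu_+|b|+\omega|\hat a|,\\
\dot r\le-\nu r+\omega\bigl(|\hat a-a|+|\hat b-b|\bigr).
\end{gathered}
\]
Assume that, for some \(r_0\ge r(s)\),
\[
\bigl|\hat a(t)-\E[a(\gamma_X(t));\,\gamma_X(t)>s]\bigr|
\le Nr_0\,\Prob(\gamma_X(t)\le s),
\]
and likewise for \(\hat b,b,\gamma_Y\). If the pipelines have total mean lag
\(D\), then
\begin{equation}
r(t)\le r_0\exp\Bigl(-\bigl[\nu-N(\omega+3\mu_+)^2D\bigr](t-s)+o(t)\Bigr).
\label{eq:comparison}
\end{equation}
\end{lemma}

\begin{proof}
Let \(R_i\) be the response of pipeline \(i\), restarted at \(s\), for
\((\mu,g)=(\omega+\nu,\omega)\). Set
\[
\psi_i(t)=\omega\Bigl(\frac{\E R_i(\gamma_i^s(t))}{R_i(t)}-1\Bigr)
=\frac{\dot R_i(t)}{R_i(t)}+\nu .
\]
Lemma~\ref{lem:positive} gives
\begin{equation}
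0\le\psi_i\le\nu,\qquad
\int_s^t\psi_i\le\nu(\omega+\nu)\int_s^t\ell_i .
\label{eq:psi}
\end{equation}
Define \(R(t)=\exp\int_s^t(\max_i\psi_i-\nu)\). Then \(R(s)=1\),
\(-\nu\le\dot R/R\le0\), and \(R/R_i\) is nondecreasing. It follows that
\begin{equation}
\E R(\gamma_i^s(t))\le\bigl(1+\psi_i(t)/\omega\bigr)R(t).
\label{eq:weight}
\end{equation}

Put \(V(t)=\max\{r_0,\max_{[s,t]}r/R\}\) and \(v=a/R\). By \eqref{eq:weight},
\(|\hat b|/R\le NV(1+\nu/\omega)\). Hence
\[
|v|\le NV,\qquad |\dot v|\le NV(\mu_++\omega+2\nu)\le NV(\omega+3\mu_+).
\]
With \(\gamma=\gamma_X(t)\), decompose
\[
\begin{aligned}
\frac{\hat a(t)-a(t)}{R(t)}
={}&\E\bigl[v(\gamma)-v(t);\,\gamma>s\bigr]
+\E\Bigl[\Bigl(\frac{R(\gamma)}{R(t)}-1\Bigr)v(\gamma);\,\gamma>s\Bigr]\\
&+\frac{\hat a(t)-\E[a(\gamma);\,\gamma>s]}{R(t)}
-\Prob(\gamma\le s)\,v(t).
\end{aligned}
\]
The first term has norm at most \(NV(\omega+3\mu_+)\ell_X\). Since \(R\) is
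nonincreasing and \(R(s)=1\), the other three have total norm at most
\[
NV\Bigl[\frac{\E R(\gamma_X^s(t))}{R(t)}-1+2\Prob(\gamma\le s)\Bigr]
\le NV\Bigl[\frac{\psi_X}{\omega}+2\Prob(\gamma\le s)\Bigr].
\]
The same estimate holds for \(\hat b-b\). Therefore \((r/R)'\le NVF\), where
\[
F(t)=\sum_i\bigl[\omega(\omega+3\mu_+)\ell_i(t)+\psi_i(t)
+2\omega\,\Prob(\gamma_i(t)\le s)\bigr].
\]
Gronwall's inequality gives \(V(t)\le r_0\exp(N\int_s^tF)\). Also,
\(R(t)\le\exp(-\nu(t-s)+\sum_i\int_s^t\psi_i)\). Multiply these bounds and use
\eqref{eq:psi}. The coefficient of \(\sum_i\int_s^t\ell_i\) in the exponent is at
most
\[
N\omega(\omega+3\mu_+)+(N+1)\nu(\omega+\nu)\le N(\omega+3\mu_+)^2 .
\]
Equations \eqref{eq:stale} and \eqref{eq:window} now give
\eqref{eq:comparison}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separate}(a)]
Modes with zero singular value decay at rates \(\mu_X,\mu_Y\). For any other
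mode, apply Lemma~\ref{lem:comparison} to each column of the Cauchy matrix of
\eqref{eq:mode}. Take \(\omega=\sqrt{\Lambda_j}\), \(\hat a=H_Xa\),
\(\hat b=H_Yb\), and \(r_0=r(s)\).

The Euclidean norm \(r\) satisfies the hypotheses with \(\nu=\mu_-\) and
\(N=1\). If \(\omega>|\delta|\), we may instead use
\[
r^2=a^2+b^2-\frac{2\delta}{\omega}\,ab .
\]
Along the undelayed system, direct differentiation gives \(\dot r=-\bar\mu r\).
Both coordinate vectors have norm one, and
\(|a|,|b|\le(1-\delta^2/\omega^2)^{-1/2}r\). The hypotheses thus hold with
\(\nu=\bar\mu\) and \(N=(1-\delta^2/\omega^2)^{-1/2}\). Under \eqref{eq:local},
at least one choice gives a positive decay rate in \eqref{eq:comparison}, which
proves \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separate}(b)]
We use the relative entropy \(\mathcal E(p)=\sum_ku_k\log(u_k/p_k)\), a standard
Lyapunov function for replicator dynamics \cite{hs}. Since \(z-1\ge\log z\),
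equation \eqref{eq:model} gives
\[
\frac{d}{dt}\mathcal E(p)\le\lambda_X\alpha^\top\mathcal A\eta-\mu_X\mathcal E(p),
\qquad
\frac{d}{dt}\mathcal E(q)\le-\chi\lambda_Y\xi^\top\mathcal A\beta-\mu_Y\mathcal E(q),
\]
where \(\xi=x-u\) and \(\eta=y-u\). The case \(\mathcal A=0\) follows at once
from these inequalities and \eqref{eq:forget}. Otherwise put
\(\omega=m\sqrt{\Lambda_1}/2\) and
\[
r^2=\frac{\mathcal E(p)}{\lambda_X}+\frac{\mathcal E(q)}{\chi\lambda_Y},\qquad
(a,\hat a)=\frac{(\alpha,\xi)}{\sqrt{\lambda_X}},\qquad
(b,\hat b)=\frac{(\beta,\eta)}{\sqrt{\chi\lambda_Y}} .
\]
Pinsker's inequality and \(\mathbf 1^\top\alpha=0\) give
\(\mathcal E(p)\ge\|\alpha\|_1^2/2\ge|\alpha|^2\), so \(|a|,|b|\le r\). The
identity
\[
\alpha^\top\mathcal A\eta-\xi^\top\mathcal A\beta
=\alpha^\top\mathcal A(\eta-\beta)-(\xi-\alpha)^\top\mathcal A\beta
\]
then yields
\[
\dot r\le-\tfrac12\mu_-r+\omega\bigl(|\hat a-a|+|\hat b-b|\bigr).
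\]
Here \(r\) is locally Lipschitz for \(t>0\), and \(\dot r=0\) almost everywhere
on its zero set. Moreover,
\[
\dot\alpha=\lambda_X(\operatorname{diag}p-pp^\top)\mathcal A\eta-\mu_X\alpha .
\]
The symmetric matrix in parentheses has norm at most
\(\max_k2p_k(1-p_k)\le1/2\). Hence
\(|\dot a|\le\mu_+|a|+\omega|\hat b|\), and similarly for \(b\).

Apply Lemma~\ref{lem:comparison} with \(s=1\), \(N=1\), and \(\nu=\mu_-/2\).
Choose \(r_0\ge r(1)\) large enough to bound the scaled deviations of all simplex
points. Condition \eqref{eq:global} says that
\((\omega+3\mu_+)^2D<\nu\), so \(p,q\) converge exponentially. Estimate
\eqref{eq:forget}, which holds for every sufficiently small \(\sigma>0\), gives
the same conclusion for \(x,y\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separate}(c)]
Fix \(0<\epsilon<1\). For small \(D\), the first alternative in \eqref{eq:local}
covers \(0<\Lambda\le\mu_-/(2D)\). The second covers
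\(\mu_-/(2D)\le\Lambda\le(1-\epsilon)\bar\mu/D\). Thus
\(D\Lambda_\ast\ge(1-\epsilon)\bar\mu\).

For the opposite bound, take \(\Lambda=\omega^2=(1+\epsilon)\bar\mu/D\), and use
the time \(\tau=\omega t\). Put
\(\vartheta_i=\sqrt{2\pi\omega d_i}=O(\omega^{-1/2})\). Choose
\(\pi\)-periodic queues that implement immediately, except that \(X\) holds on
\([0,\vartheta_X)\) and \(Y\) holds on \([\pi/2,\pi/2+\vartheta_Y)\). Their mean
lags in the original time are \(\vartheta_i^2/(2\pi\omega)=d_i\).

For \(w=(a,b)^\top\) with \(|w(0)|=1\), the equation becomes
\[
w'=\bigl[J-\omega^{-1}\operatorname{diag}(\mu_X,\mu_Y)\bigr]w+f,\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The forcing is \([a(\tau)-a(0)]e_2\) during the first hold,
\([b(\pi/2)-b(\tau)]e_1\) during the second, and zero otherwise. Its size and the
length of its support in \([0,\pi]\) are both \(O(\omega^{-1/2})\). Thus
\(w(\tau)=e^{\tau J}w(0)+O(\omega^{-1})\), and during the two holds \(f\) equals,
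respectively,
\[
\tau\,b(0)\,e_2+O(\omega^{-1}),\qquad
(\tau-\pi/2)\,b(0)\,e_1+O(\omega^{-1}).
\]
The traceless part of the coefficient matrix has square
\(-(1-\delta^2/\omega^2)I\). Its unforced period map is therefore
\(-(1-\pi\bar\mu/\omega)I+O(\omega^{-2})\). Also,
\[
e^{\pi J}e_2=e^{\pi J/2}e_1=-e_2,\qquad
\tfrac12(\vartheta_X^2+\vartheta_Y^2)=\pi\omega D
=\frac{\pi(1+\epsilon)\bar\mu}{\omega}.
\]
Variation of constants gives the monodromy matrix
\[
-\Bigl[I+\frac{\pi\bar\mu}{\omega}
\begin{pmatrix}-1&0\\0&\epsilon\end{pmatrix}+O(\omega^{-3/2})\Bigr].
\]
For small \(D\), its two Gershgorin disks are disjoint, and one lies outside the
closed unit disk. Hence \(D\Lambda_\ast\le(1+\epsilon)\bar\mu\). All estimates
are uniform in the division of \(D\).

Finally, constant filters have characteristic equation
\[
(z+\mu_X)(z+\mu_Y)(1+d_Xz)(1+d_Yz)+\Lambda=0 .
\]
Put \(Q=d_Xd_Y\le D^2/4\). Separating real and imaginary parts at \(z=i\Omega\),
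\(\Omega>0\), gives the unique crossing
\[
\Omega^2=\frac{2\bar\mu+\mu_X\mu_YD}{D+2\bar\mu Q},\qquad
\Lambda_0=(\Omega^2-\mu_X\mu_Y)(1-Q\Omega^2)+2\bar\mu D\Omega^2 .
\]
Therefore \(D\Lambda_0=2\bar\mu+O(D)\), which completes \eqref{eq:half}.
\end{proof}

\end{document}
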